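# Quantifying the Value of Gradient Labels through Affine Variety Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Training on derivatives, known as Sobolev training, is widely used to reduce the number of labels a model needs. However, a polynomial saving for arbitrary model classes has been established only for matrices, which correspond to quadratic functions. We determine the worst-case saving for polynomial models of every degree $p$. If the model lies on an affine variety of dimension $d_{\mathcal V}$, then $4d_{\mathcal V}^{1-1/p}+1$ exact gradients at random inputs identify the target almost surely, whereas function values require at least $d_{\mathcal V}$ samples. With Gaussian inputs and label noise of total variance $\sigma^2$, the squared error is $O_p(\sigma^2Q^{1-1/p}/n)$ after a short initial phase. Here $Q=1+d_{\mathcal V}+\log\beta$, and $\beta$ is the degree of the variety. For agnostic learning of a finite class $\mathcal F$, the classical sample size $\log|\mathcal F|/\varepsilon^2$ becomes $(\log|\mathcal F|)^{1-1/p}/\varepsilon^2$. No bound depends on the input dimension, and the exponent $1-1/p$ is optimal in all three settings.

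## 1 Introduction

Many sources of supervision return a gradient at little extra cost. Electronic structure codes return forces with energies (Chmiela et al., 2017), adjoint solvers differentiate simulations (O'Leary-Roseberry et al., 2024), and backpropagation differentiates a teacher network (Czarnecki et al., 2017). Gradients released as explanations can also be used to extract a model (Milli et al., 2019).

It has remained unclear how many samples such labels are guaranteed to save. A gradient has many coordinates, but for a structured model they may be highly redundant. Amsel et al. (2025) showed that matrix–vector products, which are gradients of bilinear forms, save a square root for every finite class of matrices. For degree three and higher, we know of no general bound that is sublinear in the complexity of the class. Uniform convergence cannot provide one, because a hypothesis can fit linearly many gradients exactly and still be arbitrarily wrong.

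We resolve this question for all polynomial models. Our starting point is the idea of Koshizuka and Sato (2025) that differential constraints confine a model to an affine variety, whose dimension then governs generalization. We treat each gradient label as such a constraint and show that it removes at least $j^{1/p}/2$ dimensions from a tangent space of dimension $j$. We then prove a noise-tolerant form of this fact, with entropy in place of dimension. Combined with a covering bound for varieties, it gives rates that match our lower bounds. The results concern sample complexity, and we make no claim of computational efficiency.

## 2 Related Work

Czarnecki et al. (2017) raised the sample complexity of Sobolev training and exhibited particular families for which derivatives help. Milli et al. (2019) treated two-layer ReLU networks with chosen queries, and Hall and Yatchew (2007) treated nonparametric classes. For sparse polynomial expansions, Adcock and Sui (2019) obtained a stronger error norm at the same order of sample size. The theorem of Alexander and Hirschowitz (1995) settles exact interpolation for the space of all polynomials of a given degree. The closest work is that of Amsel et al. (2025), who approximate a matrix from any finite family with $\tilde O(\sqrt{\log|\mathcal F|})$ products, and from any $q$-dimensional linear family with $\tilde O(\sqrt q)$ products. Musco and Ramesh (2026) sharpen this for sparsity patterns and list nonlinear matrix families as an open direction. These matrix results concern $p=2$. Our contribution is the range $p\ge3$.

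Several of our tools have precedents. Covering numbers of varieties were bounded by Zhang and Kileel (2023) and applied to physics-informed regression by Koshizuka and Sato (2025). We use a variant proved by a rank argument in the style of Alon (2009). A similar $p$-th root arises from dimension counting in Diakonikolas and Kane (2020). Lemma E.2 is a Gaussian analogue of the list decoding of tensor codes by Gopalan et al. (2011) and Hemenway et al. (2017), who extend a guess on a small grid one coordinate at a time. Tracking information about the best hypothesis follows Russo and Van Roy (2016), and removing the prior by duality follows Lattimore and Szepesvári (2019).

## 3 Minimax Risk Analysis

Section 3.1 describes the learning problem. Section 3.2 states the bound for affine varieties, and Section 3.3 states the result for finite classes on which it rests. Appendix A collects the notation.

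### 3.1 Problem Setup

**Hypothesis space:** Fix $p\ge2$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$. Let $\mathcal P_p$ be the space of polynomials of degree at most $p$ with mean zero under $\gamma$, equipped with the Hilbert norm
$$\|f\|^2=\int|\nabla f|^2\,d\gamma .$$
We remove the mean because gradients do not determine it. Since $\|f\|_{L^2(\gamma)}^2\le\|f\|^2\le p\|f\|_{L^2(\gamma)}^2$, this norm also measures prediction error. A model is a nonempty real affine variety $\mathcal V\subseteq\mathcal P_p$ of dimension $d_{\mathcal V}$.

**Gradient labels:** We observe $n$ independent pairs $(x_i,y_i)\in\mathbb R^m\times\mathbb R^m$ from a law $P$ with
$$x\sim\gamma,\qquad \mathbb E[y\mid x]=\nabla f_P(x),\qquad f_P\in\mathcal P_p .$$
Let $\mathfrak D(S)$ be the set of such laws with $\mathbb E|y|^2\le S^2$. This set is convex, and $P\mapsto f_P$ is affine. The noise distribution is unknown. It may be heavy-tailed and may depend on $x$.

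**Minimax risk:** We seek the smallest $n$ for which some estimator, possibly randomized, achieves $\|\hat f-f_P\|\le\varepsilon$ with probability $1-\delta$ for every admissible $P$. Throughout, $C$ and $c$ denote positive constants that depend only on $p$.

### 3.2 Main Theorem

The Hilbert function $H_{\mathcal V}(k)$ is the dimension of the space of restrictions to $\mathcal V$ of polynomial functions on $\mathcal P_p$ of degree at most $k$.

**Definition 3.1** ($(\beta,d_{\mathcal V})$-bounded variety). A variety is $(\beta,d_{\mathcal V})$-bounded if $H_{\mathcal V}(k)\le\beta\binom{k+d_{\mathcal V}}{d_{\mathcal V}}$ for all $k\ge0$. We write $Q=1+d_{\mathcal V}+\log\beta$.

**Assumption 3.2** (Target and noise). The law $P$ satisfies $\|f_P\|\le R$, $\operatorname{dist}(f_P,\mathcal V)\le\varepsilon/32$, and $\mathbb E|y-\nabla f_P(x)|^2\le\sigma^2$.

The proof of the following theorem is in Appendix C.

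**Theorem 3.3** (Minimax Risk Bound). *Let $\mathcal V$ be $(\beta,d_{\mathcal V})$-bounded, $0<\varepsilon<R$, $0<\delta\le1/2$, and $J=\lceil\log_2(R/\varepsilon)\rceil$. If*
$$n\ \ge\ C\,Q^{1-1/p}\left(\frac{\sigma^2}{\varepsilon^2}\log\frac1\delta+J\log\frac J\delta\right),$$
*then there is an estimator such that, for every $P$ satisfying Assumption 3.2, with probability at least $1-\delta$ we have $\hat f\in\mathcal V$ and $\|\hat f-f_P\|\le\varepsilon$.*

*Proof Sketch.* The part of $\mathcal V$ in any ball has a net of size $e^{O(Q)}$ at any fixed fraction of the radius. Theorem 3.4 below selects a good element of this net from a number of samples proportional to $Q^{1-1/p}$. We subtract its gradient from the labels and repeat with half the radius. ∎

Once the first term dominates, the squared error is of order $\sigma^2Q^{1-1/p}/n$. The gain does not come only from averaging noise across coordinates. When $\sigma=0$, the theorem still gives accurate estimates with $n\ll d_{\mathcal V}$.

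**On the Size of $\beta$.** One can always take $\beta$ to be the degree of the variety, and $\beta=1$ for a linear space. If $\mathcal V$ is the Zariski closure of a model whose coefficients are polynomials of degree $\Delta$ in its parameters, one can take $\beta=\Delta^{d_{\mathcal V}}$ (Appendix B). Then $Q=O(1+d_{\mathcal V}\log2\Delta)$, regardless of the number and magnitude of the parameters.

**Why Fitting the Labels Is Not Enough.** Consider the centered versions of $(w\cdot x)^p$ for $w\in\mathbb R^m$, so that $d_{\mathcal V}=m$. Let the target be zero and let there be no noise. If $n<m$, every $w$ orthogonal to $x_1,\dots,x_n$ fits all the labels, however large it is. Thus no argument that covers all empirical risk minimizers can prove Theorem 3.3.

### 3.3 Analysis on Finite Classes

The next result allows the target to be far from the class. It is proved in Appendix D.

**Theorem 3.4** (Agnostic Learning). *Let $\mathcal F\subset\mathcal P_p$ be finite, with $\|g\|\le R$ for all $g\in\mathcal F$. For every $S>0$ and $n\ge1$, there is an estimator $\hat g\in\mathcal F$ such that, for all $P\in\mathfrak D(S)$,*
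$$\mathbb E\|\hat g-f_P\|^2\le\min_{g\in\mathcal F}\|g-f_P\|^2+C\,RS\sqrt{\frac{(\log|\mathcal F|)^{1-1/p}}{n}} .$$

The source of the exponent is the following inequality, proved in Appendix E.

**Proposition 3.5.** *Let $\bar P,P_1,\dots,P_M\in\mathfrak D(1)$ satisfy $\mathrm{KL}(P_i\|\bar P)\le\kappa$, where $\kappa>0$, and let $\rho\ge1$. If $\|f_{P_i}-f_{P_j}\|>C\sqrt{\kappa/\rho}$ for all $i\ne j$, then $\log M\le C\rho^p$.*

**Key Insights.** If one label carries little information, then there are few distinct targets, whatever the input dimension. The best of $e^q$ hypotheses has entropy at most $q$, so one of the first $n$ labels carries at most $q/n$ new information about it. Proposition 3.5 with $\rho\asymp q^{1/p}$ then replaces the class by one of size $e^{q/2}$, at a cost of order $\sqrt{q^{1-1/p}/n}$. The costs of repeating this step form a geometric series.

## 4 On the Dimension Removed by a Gradient Label

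At a smooth point, the dimension of a variety is the dimension of its tangent space. A label cuts this space by the rank of a linear map, and this rank cannot be small. The proofs for this section are in Appendix F.

**Proposition 4.1.** *Let $E\subseteq\mathcal P_p$ be a linear space of dimension $j\ge1$. Let $r$ be the maximum over $x$ of the rank of $h\mapsto\nabla h(x)$ on $E$. Then $j<\binom{r+p}{p}$, and in particular $r\ge j^{1/p}/2$.*

### 4.1 Exact Recovery

For exact labels, we can remove the degree $\beta$, the norm bound and the Gaussian assumption.

**Theorem 4.2.** *Let the inputs be drawn independently from any density on $\mathbb R^m$, and let $y_i=\nabla f(x_i)$. If $n\ge4d_{\mathcal V}^{1-1/p}+1$, there is an estimator that returns $f$ almost surely, for every $f\in\mathcal V$.*

The theorem includes singular points of $\mathcal V$, at which infinitely many hypotheses may fit the labels.

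### 4.2 Lower Bound

**Proposition 4.3.** *Let $d\ge1$ and $N\ge16$. In the first two parts, the input dimension is taken sufficiently large.*

1. *There is a linear model of dimension $d$ for which exact recovery requires $n\ge c\,d^{1-1/p}$. For the same model, the guarantee of Theorem 3.3 requires $n\ge c\,d^{1-1/p}\sigma^2/\varepsilon^2$ whenever $\varepsilon\le R/48$.*
2. *There is a class of $N$ unit vectors for which every estimator with values in the class has worst-case excess risk over $\mathfrak D(1)$ at least $c\min\{1,\sqrt{(\log N)^{1-1/p}/n}\}$.*
3. *For every variety $\mathcal V$, almost sure recovery from the values $f(x_i)$ requires $n\ge d_{\mathcal V}$.*

## 5 Examples

### 5.1 Learning Polynomial Networks

Consider a network with $W$ parameters, $L$ hidden layers and a polynomial activation of degree $a\ge2$. It has degree $p=a^L$ in the input and degree at most $2p$ in the parameters, so $Q=O(W\log p)$. Theorem 4.2 recovers its function, up to an additive constant, from $4W^{1-1/p}+1$ gradients. This holds for every pattern of sparsity and weight sharing, and Theorem 3.3 makes it stable under noise.

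### 5.2 Learning Nonlinear Operators

Let $F:\mathbb R^{m_1}\to\mathbb R^{m_2}$ be a polynomial map of degree $p-1$, and put $f(u,v)=v\cdot F(u)$. Then
$$\nabla f=(DF(u)^\top v,\ F(u)),\qquad \|f\|^2=\mathbb E|F(u)|^2+\mathbb E\|DF(u)\|_{\mathrm F}^2 .$$
One label therefore costs one forward and one adjoint evaluation. For linear maps we recover the exponent $1/2$ of Amsel et al. (2025). For quadratic maps, such as discretized advection terms, the optimal exponent is $2/3$, independently of the mesh size. Further polynomial constraints, such as linear conservation laws, enter only through the dimension and degree of the resulting variety.

## 6 Conclusion

For polynomial models of degree $p$, gradient labels replace the complexity $Q$ by $Q^{1-1/p}$, and no better exponent holds for all models. Our noisy bounds require Gaussian inputs and a polynomial target, and their constants grow quickly with $p$. The estimators behind them come from a minimax argument. Efficient estimators, other input distributions and higher derivatives are natural next questions.

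## A Notation

| Symbol | Description |
|---|---|
| $m,\ p,\ n$ | Input dimension, polynomial degree, sample size |
| $\mathcal V,\ d_{\mathcal V},\ \beta$ | Model, its dimension, constant in Definition 3.1 |
| $Q$ | $1+d_{\mathcal V}+\log\beta$ |
| $\mathfrak D(S),\ f_P$ | Gradient laws with second moment at most $S^2$, target of $P$ |
| $\Vert\cdot\Vert_{\mathrm F}$ | Frobenius norm |
| $T[w]$ | For a symmetric $p$-linear form $T$ and $w\in(\mathbb R^m)^{p-1}$, the vector with $T[w]\cdot x=T(w,x)$ |

## B Mathematical Background

### B.1 Hilbert Functions

An irreducible complex variety of dimension $d$ and degree $b$ has $H(k)\le b\binom{k+d}{d}$ (Chardin, 1989). Hence Definition 3.1 holds with $\beta$ equal to the sum of the degrees of the components of the complex Zariski closure of $\mathcal V$.

**Lemma B.1.** *Let $G$ be a real polynomial map of degree at most $\Delta\ge1$ whose Jacobian has maximal rank $r$. Then its image has Hilbert function $H(k)\le\binom{k\Delta+r}{r}\le\Delta^r\binom{k+r}{r}$.*

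*Proof.* Choose a point of rank $r$, and an $r$-dimensional affine subspace $U$ through it on which the differential at that point is injective. By the constant rank theorem, $G(U)$ contains the image of a neighborhood of the point. Thus, for a polynomial $\phi$, if $\phi\circ G$ vanishes on $U$, then it vanishes identically. For $\deg\phi\le k$, the restriction of $\phi\circ G$ to $U$ has degree at most $k\Delta$ in $r$ variables. This gives the first inequality. The second follows from $k\Delta+i\le\Delta(k+i)$. ∎

The Zariski closure of the image has dimension $r$ and the same Hilbert function. This justifies $\beta=\Delta^{d_{\mathcal V}}$.

### B.2 Covering Numbers

**Lemma B.2.** *Let $\mathcal V$ be $(\beta,d_{\mathcal V})$-bounded and $0<\lambda\le1$. If $v_1,\dots,v_M\in\mathcal V$ lie in a ball of radius $r$ and have pairwise distances at least $\lambda r$, then*
$$\log M\le1+2\log\beta+2d_{\mathcal V}\log(40/\lambda^2).$$

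*Proof.* Assume $M\ge2$. Put $k=\lceil4\lambda^{-2}\log M\rceil$ and $\phi_i(v)=(1-\|v-v_i\|^2/(4r^2))^k$. The matrix $(\phi_i(v_j))$ has unit diagonal, and its other entries lie in $[0,1/M]$. It is therefore invertible. With $t=\lambda^2/40$, the binomial theorem gives
$$M\le H_{\mathcal V}(2k)\le\beta\binom{2k+d_{\mathcal V}}{d_{\mathcal V}}\le\beta\,t^{-d_{\mathcal V}}(1-t)^{-2k}.$$
Finally, $-2k\log(1-t)\le4kt\le0.4\log M+0.1$. Taking logarithms and rearranging proves the claim. ∎

### B.3 Standard Inequalities

**(F1)** The Hermite components $u^{(1)},\dots,u^{(p)}$ of $u\in\mathcal P_p$ are orthogonal, and $\|u^{(p)}\|^2=\|\nabla^pu\|_{\mathrm F}^2/(p-1)!$.

**(F2)** Gaussian hypercontractivity and Hölder's inequality give $\|u\|\le3^{p-1}\int|\nabla u|\,d\gamma$ for $u\in\mathcal P_p$.

**(F3)** A nonzero $p$-linear form $U$ of independent standard Gaussian vectors has $\mathbb EU^2=\|U\|_{\mathrm F}^2$ and $\mathbb EU^4\le3^p\|U\|_{\mathrm F}^4$. By the Paley–Zygmund inequality, $\Pr(|U|>\|U\|_{\mathrm F}/2)\ge\frac9{16}3^{-p}$.

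**(F4)** If a test identifies each of $M$ laws $\mu_i$ with average probability at least $a$, then Fano's inequality gives $a\log M\le\log2+\max_i\mathrm{KL}(\mu_i\|\mu)$ for every law $\mu$.

## C Proof for Theorem 3.3

Put $r_j=2^{-j}R$ and $g_0=0$. Using fresh samples in each round, we construct $g_1,\dots,g_J$ with $\|g_j-f_P\|\le r_j$. Note that $r_j>\varepsilon$ for $j<J$, and $r_J\le\varepsilon$.

**Step 1:** Suppose that $\|g_j-f_P\|\le r_j$ and $j<J$. Let $\mathcal F_j$ be a maximal $r_j/32$-separated subset of the part of $\mathcal V$ within distance $2r_j$ of $g_j$. Lemma B.2 gives $\log|\mathcal F_j|\le CQ$. Some point of $\mathcal V$ is within $r_j/32$ of $f_P$, so some point of $\mathcal F_j$ is within $r_j/16$.

The pairs $(x,y-\nabla g_j(x))$ have target $f_P-g_j$, and their law is in $\mathfrak D(\sqrt{r_j^2+\sigma^2})$. Apply Theorem 3.4 to $\mathcal F_j-g_j$ with $\lceil CQ^{1-1/p}(1+\sigma^2/r_j^2)\rceil$ samples. This gives $\hat g\in\mathcal F_j$ with
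$$\mathbb E\|\hat g-f_P\|^2\le r_j^2/256+r_j^2/400\le r_j^2/144 .$$
By Markov's inequality, $\|\hat g-f_P\|\le r_j/6$ with probability at least $3/4$.

**Step 2:** Put $\delta_j=\delta/(2(J-j)^2)$, and repeat Step 1 independently $\lceil8\log(1/\delta_j)\rceil$ times. By Hoeffding's inequality, with probability at least $1-\delta_j$, more than half of the outputs are within $r_j/6$ of $f_P$. Let $g_{j+1}$ be an output that is within $r_j/3$ of more than half of the outputs. On this event such an output exists, and it is within $r_j/2$ of $f_P$. If any choice is impossible, keep $g_{j+1}=g_j$.

We have $\sum_j\delta_j\le\delta$ and $r_j>2^{J-1-j}\varepsilon$. The total number of samples is at most
$$CQ^{1-1/p}\sum_{j<J}\Big(1+\frac{\sigma^2}{r_j^2}\Big)\log\frac1{\delta_j}\le CQ^{1-1/p}\Big(J\log\frac J\delta+\frac{\sigma^2}{\varepsilon^2}\log\frac1\delta\Big).$$
The estimator is $\hat f=g_J$. ∎

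## D Proof for Theorem 3.4

By scaling, assume $S=1$. Assume also $q=\log|\mathcal F|\ge\log2$. An element of $\mathcal F$ of minimal norm has excess risk at most $4R$, because $\|f_P\|\le1$. We may therefore suppose that $n$ exceeds a large constant times $q^{1-1/p}$.

Let $A\ge1$ be the constant of Lemma D.1 below. Put $q_i=2^{-i}q$ and $n_i=\lceil2^{-i/4}n/16\rceil$. Round $i\ge0$ starts with a class of size at most $e^{q_i}$ and uses $n_i$ fresh samples.

- If $q_i\ge2A$, apply part 1 of the lemma with $\rho=(q_i/(2A))^{1/p}$. The new class has size at most $e^{q_{i+1}}$.
- If $q_i<2A$, apply part 2 and stop.

In either case, the expected loss in round $i$ is at most $CR(q_i^{1-1/p}/n_i)^{1/2}$. Since $1-1/p\ge1/2$, the total loss is at most
$$CR\sqrt{q^{1-1/p}/n}\ \sum_{i\ge0}2^{-i/8}.$$
There are $O(\log(2+q))\le n/2$ rounds, so $\sum_in_i\le0.4n+n/2\le n$. ∎

**Lemma D.1.** *There is $A\ge1$, depending only on $p$, with the following property. Let $|\mathcal F|\le e^q$ with $q>0$, and let $\|g\|\le R$ on $\mathcal F$. Define the loss of a nonempty subset $\mathcal G\subseteq\mathcal F$ as*
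$$\min_{g\in\mathcal G}\|g-f_P\|^2-\min_{g\in\mathcal F}\|g-f_P\|^2 .$$
*There are randomized rules using $n$ samples that achieve the following for all $P\in\mathfrak D(1)$.*

1. *Given $\rho\ge1$, a rule returns at most $e^{A\rho^p}$ elements with expected loss at most $CR\sqrt{q/(n\rho)}$.*
2. *A rule returns one element with expected loss at most $CR\sqrt{q/n}$.*

*Proof.* **Step 1:** For $P,\bar P\in\mathfrak D(1)$, the Cauchy–Schwarz inequality gives
$$\int|\nabla f_P-\nabla f_{\bar P}|\,d\gamma\le\int|y|\,|dP-d\bar P|\le2\Big(\int(\sqrt{dP}-\sqrt{d\bar P})^2\Big)^{1/2}.$$
The last integral is at most $\mathrm{KL}(P\|\bar P)$. By (F2),
$$\|f_P-f_{\bar P}\|\le C\sqrt{\mathrm{KL}(P\|\bar P)}.\tag{1}$$

**Step 2:** Draw $P$ from a known, finitely supported prior on $\mathfrak D(1)$. Let $\Pi(f)$ be the nearest point of $\mathcal F$ to $f$, with ties broken in a fixed order, and put $g^*=\Pi(f_P)$. Let $D_t$ denote the first $t$ samples. Since $I(g^*;D_n)\le q$, the chain rule gives a deterministic $t<n$ with
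$$I(g^*;(x_{t+1},y_{t+1})\mid D_t)\le\kappa_0:=q/n .$$
Define the posterior mixtures $\bar P=\mathbb E[P\mid D_t]$ and $P_g=\mathbb E[P\mid D_t,g^*=g]$, the latter for $g$ of positive posterior probability. They belong to $\mathfrak D(1)$. Put $u_g=f_{P_g}$ and $\kappa=\mathrm{KL}(P_{g^*}\|\bar P)$. The conditional mutual information above equals $\mathbb E\kappa$. Hence
$$\mathbb E\kappa\le\kappa_0,\qquad u_{g^*}=\mathbb E[f_P\mid D_t,g^*].$$

**Step 3:** Let $\mathcal C\subset\mathcal P_p$ be any finite nonempty set determined by $D_t$. We bound the loss of $\Pi(\mathcal C)$. Let $v\in\mathcal C$ be nearest to $u_{g^*}$, and set
$$\Lambda(f)=\|\Pi(v)-f\|^2-\|g^*-f\|^2 .$$
This function is determined by $(D_t,g^*)$. It is affine and $4R$-Lipschitz, and $\Lambda(v)\le0$. The expected loss is therefore at most
$$\mathbb E\Lambda(f_P)=\mathbb E\Lambda(u_{g^*})\le4R\,\mathbb E\operatorname{dist}(u_{g^*},\mathcal C).\tag{2}$$
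Taking $\mathcal C=\{f_{\bar P}\}$ and using (1) proves part 2 on average over the prior.

**Step 4:** For $j=0,\dots,\lceil\log_2\rho\rceil$, choose greedily a maximal subset of
$$\{u_g:\mathrm{KL}(P_g\|\bar P)\le2^j\kappa_0\}$$
with pairwise distances greater than $C\sqrt{2^j\kappa_0/\rho}$. By Proposition 3.5, it has at most $e^{C\rho^p}$ elements. Let $\mathcal C$ consist of these subsets and $f_{\bar P}$. Then $|\mathcal C|\le e^{A\rho^p}$ for a suitable $A$.

If $\kappa\le\rho\kappa_0$, the smallest $j$ with $\kappa\le2^j\kappa_0$ gives
$$\operatorname{dist}(u_{g^*},\mathcal C)\le C\sqrt{(\kappa_0+2\kappa)/\rho}.$$
Otherwise, (1) bounds the distance by $C\sqrt\kappa\le C\kappa/\sqrt{\rho\kappa_0}$. Both bounds have expectation at most $C\sqrt{\kappa_0/\rho}$. By (2), part 1 holds on average over the prior.

**Step 5:** We remove the prior. Add independent $N(0,I_m/m)$ noise to each label. This preserves $f_P$ and produces a law in $\mathfrak D(\sqrt2)$ with a Lebesgue density. After scaling, Steps 2–4 apply to every finitely supported prior on such laws.

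There are finitely many permitted outputs. The randomized rules thus form a convex, weak-* compact subset of a finite power of $L^\infty$. For a law with a density, the expected loss is affine and weak-* continuous in the rule. It is also affine in the prior. By the minimax theorem (Fan, 1953), the minimum over rules of the supremum over finitely supported priors equals the supremum of the minimum. Hence one rule satisfies the bound for every law. ∎

## E Proof for Proposition 3.5

A *list of size $e^\rho$* is a family $L(x)=\{\ell_1(x),\dots,\ell_K(x)\}\subset\mathbb R^m$, where the $\ell_i$ are Borel maps and $1\le K\le e^\rho$. Repetitions are allowed.

Let $\zeta_p$ be as in Lemma E.1, and put $a=2/\zeta_p$. Call $i$ *typical at $x$* if $P_i(\cdot\mid x)$ has mean $\nabla f_{P_i}(x)$, second moment at most $a$, and divergence at most $a\kappa$ from $\bar P(\cdot\mid x)$. By Markov's inequality, each $i$ is typical outside a set of $\gamma$-measure at most $\zeta_p$.

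Put $\tau^2=30a^2\kappa/\rho$. Choose greedily a maximal subset $L(x)$ of $\{\nabla f_{P_i}(x):i\text{ typical at }x\}$ with pairwise distances greater than $\tau$. Take $L(x)=\{0\}$ if no index is typical.

Suppose $|L(x)|\ge2$. Then $\tau<2\sqrt a$, so $s=\lceil16a/\tau^2\rceil\le20a/\tau^2$. For typical $i$, Chebyshev's inequality puts the average of $s$ draws from $P_i(\cdot\mid x)$ within $\tau/2$ of its mean with probability at least $3/4$. These draws therefore identify the corresponding element of $L(x)$. By (F4),
$$\tfrac34\log|L(x)|\le\log2+sa\kappa\le\log2+\tfrac23\rho .$$
Thus $L$ is a list of size $e^{2\rho}$. Each $\nabla f_{P_i}(x)$ is within $\tau$ of $L(x)$ whenever $i$ is typical. Lemma E.1 now covers all the $f_{P_i}$ by $e^{C\rho^p}$ balls of radius $C\tau$. If the separation constant in the proposition is large enough, each ball contains at most one of them. ∎

**Lemma E.1.** *For every $p\ge1$ there is $\zeta_p>0$ with the following property. Let $L$ be a list of size $e^\rho$, with $\rho\ge1$, and let $\tau>0$. The set of $u\in\mathcal P_p$ satisfying*
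$$\gamma\{x:\operatorname{dist}(\nabla u(x),L(x))>\tau\}\le\zeta_p$$
*can be covered by $e^{C\rho^p}$ balls of radius $C\tau$.*

*Proof.* We use induction on $p$. For $p=1$, take $\zeta_1=1/2$. Consider finitely many such $u$ with pairwise distances greater than $2\tau$. At some $x$, at least half of their constant gradients lie within $\tau$ of $L(x)$, necessarily near distinct list elements. There are thus at most $2e^\rho$ of them, and a maximal separated set gives the cover.

For $p\ge2$, take $\zeta_p=\min\{2^{1-p}\eta,\ \zeta_{p-1}/2\}$, with $\eta$ from Lemma E.2. Let $w=(w_1,\dots,w_{p-1})$ be standard Gaussian. For each $s\in\{\pm1\}^{p-1}$, the point $x_s=(p-1)^{-1/2}\sum_is_iw_i$ has law $\gamma$. Since $\nabla u$ has degree at most $p-1$, polarization gives
$$(\nabla^pu)[w]=(p-1)^{(p-1)/2}\,2^{1-p}\sum_ss_1\cdots s_{p-1}\nabla u(x_s).$$
Replace each $\nabla u(x_s)$ on the right by an arbitrary element of $L(x_s)$. This defines a list $L'(w)$ of size $\exp(2^{p-1}\rho)$. It contains a point within $C\tau$ of $(\nabla^pu)[w]$ with probability at least $1-\eta$.

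By Lemma E.2, after scaling, and by (F1), the components $u^{(p)}$ are covered by $e^{C\rho^p}$ balls of radius $C\tau$. Fix a center $h$, and consider $u$ with $\|u^{(p)}-h\|\le C\tau$. By Chebyshev's inequality and after enlarging $C$, we have $|\nabla(u^{(p)}-h)|\le C\tau$ outside a set of measure $\zeta_{p-1}/2$. Hence the gradient of $u-u^{(p)}\in\mathcal P_{p-1}$ is within $C\tau$ of the list $L(x)-\nabla h(x)$ outside a set of measure $\zeta_{p-1}$.

The induction hypothesis covers these remainders by $e^{C\rho^{p-1}}$ balls of radius $C\tau$. Adding their centers to $h$, for each $h$, gives the required cover. ∎

**Lemma E.2.** *Let $p\ge2$, $\eta=12^{-p}/16$ and $\rho\ge1$. Let $L(w)$, $w\in(\mathbb R^m)^{p-1}$, be a list of size $e^\rho$. Let $\mathcal T$ be a finite set of symmetric $p$-linear forms such that, for standard Gaussian $w$,*
$$\Pr(\operatorname{dist}(T[w],L(w))>1)\le\eta\qquad\text{for all }T\in\mathcal T .$$
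*If their pairwise Frobenius distances exceed a sufficiently large $C$, then $|\mathcal T|\le2\exp(\rho\lceil\rho\rceil^{p-1})$.*

*Proof.* **Step 1: Encoding.** Put $k=\lceil\rho\rceil$. Draw independent standard Gaussian vectors $z_{i,b}$ for $2\le i\le p$ and $b\in[k]$, and call them the *grid*. For each of the $k^{p-1}$ tuples $w=(z_{2,a_2},\dots,z_{p,a_p})$, record the index of the element of $L(w)$ nearest to $T[w]$. Break all ties by index. The resulting *code* of $T$ takes at most $\exp(\rho k^{p-1})$ values.

Draw further independent standard Gaussian vectors $x_1,\dots,x_p$. For $a=(a_{i+1},\dots,a_p)\in[k]^{p-i}$, define
$$T_i(a)=T(x_1,\dots,x_i,z_{i+1,a_{i+1}},\dots,z_{p,a_p}).$$
We construct predictions $\hat T_i(a)$, depending only on the code, the grid and $x_1,\dots,x_i$, such that
$$\Pr(|\hat T_i(a)-T_i(a)|>t_i)\le\delta_i\quad\text{for every }T\in\mathcal T\text{ and every }a.\tag{3}$$
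The constants $t_i$ will depend only on $p$. Put $s=\eta^{-1/2}$ and $\alpha=(\eta/(2e^2))^2$.

For $i=1$, take the inner product of $x_1$ with the recorded list element. By the hypothesis and Chebyshev's inequality, (3) holds with $t_1=s$ and $\delta_1=2\eta$.

**Step 2: Extending one argument.** Let $i\ge2$, fix $a$, and put
$$w=(x_1,\dots,x_{i-1},z_{i+1,a_{i+1}},\dots,z_{p,a_p}).$$
This tuple is standard Gaussian and independent of $x_i,z_{i,1},\dots,z_{i,k}$. By symmetry of $T$,
$$T_{i-1}(b,a)=T[w]\cdot z_{i,b},\qquad T_i(a)=T[w]\cdot x_i .$$
Say that $\ell\in L(w)$ *misses* $b$ if $|\ell\cdot z_{i,b}-\hat T_{i-1}(b,a)|>t_{i-1}+s$. Let $\hat\ell$ have the fewest misses, and set $\hat T_i(a)=\hat\ell\cdot x_i$.

Let $\ell^*$ be the list element nearest to $T[w]$. It misses any given $b$ with probability at most $\delta_{i-1}+2\eta$. By Markov's inequality, it has at most $k/4$ misses, except with probability $4\delta_{i-1}+8\eta$. In that case $\hat\ell$ also has at most $k/4$ misses, so
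$$|(\hat\ell-\ell^*)\cdot z_{i,b}|\le2(t_{i-1}+s)\quad\text{for at least }k/2\text{ indices }b.\tag{4}$$

For fixed $v\ne0$, we have $\Pr(|v\cdot z_{i,b}|\le\alpha|v|)\le\alpha$. Condition on $w$. The probability that some nonzero difference $v$ of list elements satisfies this inequality for at least $k/2$ indices is at most
$$e^{2\rho}2^k\alpha^{k/2}\le(2e^2\sqrt\alpha)^k\le\eta .$$
Outside this event, (4) implies $|\hat\ell-\ell^*|\le2(t_{i-1}+s)/\alpha$.

Also $|\ell^*-T[w]|\le1$, except with probability $\eta$. Finally, $x_i$ is independent of $(w,\hat\ell)$, so $|(\hat\ell-T[w])\cdot x_i|\le s|\hat\ell-T[w]|$, except with probability $\eta$. This proves (3) with
$$t_i=s\big(1+2(t_{i-1}+s)/\alpha\big),\qquad\delta_i=4\delta_{i-1}+11\eta .$$
In particular, $\delta_p\le2\cdot4^p\eta$.

**Step 3: Counting.** For each $T$, the conditional probability of $|\hat T_p-T_p|>t_p$ given the grid is at most $2\delta_p$, with probability at least $1/2$. Fix a grid for which this holds for at least half of $\mathcal T$.

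If two of these forms have the same code, they have the same prediction $\hat T_p$. Their difference $U$ then satisfies
$$\Pr(|U(x_1,\dots,x_p)|>2t_p)\le4\delta_p\le\tfrac12\,3^{-p}.$$
By (F3), $\|U\|_{\mathrm F}<4t_p$. Taking $C=4t_p$, we conclude that at least half of the forms have distinct codes. ∎

## F Proofs for Section 4

### F.1 Proof for Proposition 4.1

Let $h_1,\dots,h_j$ be a basis of $E$. The map $G=(h_1,\dots,h_j)$ has degree at most $p$ and maximal Jacobian rank $r\ge1$. The functions $1,h_1,\dots,h_j$ are linearly independent, so its image has $H(1)=j+1$. Lemma B.1 gives
$$j+1\le\binom{r+p}{p}\le(r+1)^p\le(2r)^p .\qquad∎$$

### F.2 Proof for Theorem 4.2

Put $n_0=\lfloor4d_{\mathcal V}^{1-1/p}\rfloor$.

**Step 1: Linear spaces.** Let $E\subseteq\mathcal P_p$ have dimension at most $d_{\mathcal V}$. We show that there are $n_0$ points at which the gradients determine every element of $E$. Choose a point of maximal rank, pass to the kernel, and repeat. A step from dimension $j$ removes $r\ge j^{1/p}/2$ dimensions, so $\sum_{i=j-r+1}^j2i^{-1/p}\ge1$. The number of steps is therefore at most
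$$2\sum_{i\le d_{\mathcal V}}i^{-1/p}\le\frac{2p}{p-1}\,d_{\mathcal V}^{1-1/p}\le4d_{\mathcal V}^{1-1/p}.$$

**Step 2: The estimator.** Use the coefficients of the nonconstant monomials as coordinates on $\mathcal P_p$. Let $K\subset\mathbb R$ be a countable field over which the vanishing ideal of $\mathcal V$ is generated. For $g\in\mathcal V$, the field $K(g)$ generated by its coordinates has transcendence degree at most $d_{\mathcal V}$ over $K$.

Call $g\in\mathcal V$ *admissible* if it fits all the labels and the $nm$ input coordinates are algebraically independent over $K(g)$. The target $f$ is admissible almost surely, since $K(f)$ is countable. We show that at most one element is admissible, and the estimator returns it. Admissibility is a Borel condition, so uniqueness makes this estimator measurable.

**Step 3: The labels remove all tangent directions.** Let $g$ be admissible, and put
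$$F_0=K(x_i,y_i:i\le n_0)\ \subseteq\ F=K(g)(x_i:i\le n_0).$$
Let $\partial_1,\dots,\partial_j$ be a basis of the $K$-derivations of $K(g)$, so that $j\le d_{\mathcal V}$. Extend them to $F$ by setting them to zero on the inputs. By algebraic independence, they form a basis of the derivations of $F$ over $K(x_i:i\le n_0)$.

Applying $\partial_l$ to the coordinates of $g$ gives a polynomial $h_l\in\mathcal P_p$. These polynomials are linearly independent over $K(g)$, hence over $\mathbb R$, and $\partial_ly_i=\nabla h_l(x_i)$.

By Step 1, the matrix whose $l$-th column stacks $\nabla h_l(x_1),\dots,\nabla h_l(x_{n_0})$ has rank $j$ for some choice of inputs. Its minors are polynomials in the inputs over $K(g)$, so it also has rank $j$ at the observed inputs. Thus no nonzero derivation of $F$ vanishes on $F_0$. In characteristic zero, this means that $F$ is algebraic over $F_0$.

**Step 4: Uniqueness.** Suppose that $g'$ is also admissible. By Step 3, its coordinates are algebraic over $F_0\subseteq F$. The coordinates of $x_{n_0+1}$ are algebraically independent over $F$, and hence over $F(g')$. Since $\nabla(g-g')(x_{n_0+1})=0$, the polynomial $\nabla(g-g')$ vanishes identically. Therefore $g=g'$. ∎

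### F.3 Proof for Proposition 4.3

Put $r=\lceil pd^{1/p}\rceil$. Since $\binom{r+p}{p}\ge(1+r/p)^p>d$, there is a $d$-dimensional subspace $E_d\subseteq\mathcal P_p$ that involves only $r$ variables.

**Part 1.** Each exact label gives at most $r$ linear equations on $E_d$. If $nr<d$, a Gaussian prior on $E_d$ has a nonatomic posterior, so exact recovery is impossible.

For the noisy bound, add noise $N(0,\sigma^2I_r/r)$ in these $r$ coordinates. The divergence from the law with target $f$ to the law with target zero is $r\|f\|^2/(2\sigma^2)$ per sample. By volume comparison, the ball of radius $48\varepsilon$ in $E_d$ contains $16^d$ points with pairwise distances at least $3\varepsilon$. An estimator as in Theorem 3.3 identifies each of them with probability at least $1/2$. By (F4),
$$2d\log2\le\log2+\frac{nr(48\varepsilon)^2}{2\sigma^2}.$$
This gives $n\ge c\,d^{1-1/p}\sigma^2/\varepsilon^2$.

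**Part 2.** Take $d=\lceil16\log N\rceil$. Random sign vectors and Hoeffding's inequality give a set $\mathcal F\subset E_d$ of $N$ unit vectors with pairwise distances at least one. Use the targets $\theta g$ for $g\in\mathcal F$, with noise $N(0,I_r/(2r))$ and
$$\theta^2=\min\{1/4,\ \log N/(4nr)\}.$$
These laws lie in $\mathfrak D(1)$. Their $n$-sample divergence to the law with target zero is $nr\theta^2\le\frac14\log N$. By (F4), any estimator returns some $g'\ne g$ with average probability at least $1/2$. Its excess risk is then $\theta\|g'-g\|^2\ge\theta$, which proves the claim.

**Part 3.** Place a prior with a density on a connected analytic coordinate patch of $\mathcal V$ of dimension $d_{\mathcal V}$. Fix $n<d_{\mathcal V}$ inputs and the randomness of the estimator. Outside a null set, the evaluation map has locally constant rank less than $d_{\mathcal V}$. In local coordinates it is a projection with fibers of positive dimension. The estimator is correct on at most one point of each fiber. By Fubini's theorem, it succeeds with probability zero. ∎
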